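# Truthful Demand Response Auctions: A Rounded-Sum Approach

Claude

*Autonomous unpublished manuscript*

***Abstract*—A power grid that expects a shortfall can buy load reductions from $M$ agents and generate the remainder itself. Suppose that only the agents' costs are private, and that any $M-1$ agents can cover the shortfall. For this setting, Zhou, Li, Wu and Chen give an auction that is truthful in expectation, runs in expected polynomial time, and has expected social cost at most the optimum plus $\epsilon$ times the largest bid. We give a short, self-contained proof that such an auction exists. Our auction differs from theirs and is deterministic, so the three guarantees hold without expectations. Its social cost is also within a factor $1+\epsilon$ of the optimum. The idea is to add the bids in rounded arithmetic, on a geometric grid fixed before bidding. One dynamic program minimizes the rounded sum exactly, and truthfulness follows as it does for an exact optimizer.**

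## I. Introduction

Supply and demand in a power grid must be kept in balance. When a shortfall is predicted, the operator can pay large users to shed load, pay microgrids and storage devices to supply power, or start its own generators. The cost of each outside contribution is known only to its provider. A *demand response auction* elicits these costs and selects an inexpensive combination.

Such an auction has three goals. **First**, bidding one's true cost should be optimal. **Second**, winners and payments should be computable in polynomial time. **Third**, the social cost should be close to the minimum. The selection problem contains minimum knapsack, so exact optimization is NP-hard. The usual approximation scheme rounds the bids to multiples of a unit derived from the bids themselves. An agent can then change how its competitors' bids are rounded, and truthfulness may fail.

The main theorem of Zhou *et al.* [1, Theorem 5] meets all three goals in expectation, with additive error $\epsilon\max_m b_m$, where $b_m$ is the bid of agent $m$. It assumes that only costs are private and that any $M-1$ agents can cover the target. Under the same assumptions, we obtain these guarantees with a deterministic auction. We replace the algorithm of [1] and make no claim about that particular algorithm.

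Our proof rests on one observation. Add the bids of a set of agents in index order, rounding each bid and each running total up to a power of a fixed number $q>1$. The result is close to the true sum. It is a nondecreasing function of the bids in the set and ignores all other bids. It also takes only polynomially many values as the set varies. These three facts give near-optimality, truthfulness and efficiency, respectively.

Sec. II compares this argument with earlier ones, and Sec. III states the model. Sec. IV selects the winners, and Sec. V adds payments and proves the main theorem. Sec. VI treats two variants, and Sec. VII concludes. The proofs invoke no outside result.

## II. Related Work

Zhou *et al.* [1] build on the randomized reductions of Dughmi and Roughgarden [2]. They pass to a complementary packing problem, perturb its objective, and bound the expected number of Pareto optimal solutions by smoothed analysis. They then sample from a distribution matched to the perturbation and attach VCG-type payments.

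Deterministic truthful approximation schemes for knapsack problems are already known, and they are the closest precedents for this work. Briest, Krysta and Vöcking [3] in effect try every rounding unit and take the best rounded solution. They show that the algorithms for the individual units are *bitonic*, combine them by a composition theorem going back to Mu'alem and Nisan [4], and show that few units need to be examined. Chen *et al.* [5] apply this method to emergency demand response with an uncapacitated backup supply.

Babaioff, Dobzinski and Ron [6, Appendix A] give an alternative for welfare maximization in multi-unit auctions that needs a single dynamic program. Their rounding unit depends on the highest bid, and the highest bidder receives a reward in the objective to offset changes of unit. The monotonicity proof distinguishes whether a deviation changes the unit, and the approximation proof must account for the reward.

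Our auction has no rounding unit to select, so these steps disappear. Table I summarizes the comparison.

| Work | Treatment of the bids | Source of truthfulness |
|---|---|---|
| [1] | random perturbation | optimization over a range of distributions |
| [3], [5] | one rounding for each unit | bitonicity and a composition theorem |
| [6] | a unit set by the highest bid | rewards and a case analysis on the unit |
| this work | one fixed grid | exact minimization of a monotone score |

TABLE I. Routes to a truthful approximation scheme.

The ingredients are classical. Trimming the states of a dynamic program goes back to Ibarra and Kim [7]. Geometric grids are used for this purpose by Woeginger [8] and by Erlebach *et al.* [9], and floating-point arithmetic by Rizzi and Tomescu [10]. Individual bids are rounded geometrically in truthful scheduling [11]. Our tie-breaking order is the covering analogue of the one in [6], and threshold payments are standard [12], [13]. What we add is the observation that, on a fixed grid, the trimmed program is an *exact* optimizer of a score that is monotone in the bids. We are not aware of an earlier truthfulness proof along these lines.

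## III. System Model and Preliminaries

We use the model of [1]. Agent $m\in[M]=\{1,\dots,M\}$ offers a publicly known amount of power $e_m\ge0$. It has a private cost $v_m\ge0$ and bids a price $b_m\ge0$. The operator must cover a target $D$, and can itself generate up to $z_{max}\ge 0$ at unit cost $c\ge0$. Write $e(S)=\sum_{m\in S}e_m$ and $b(S)=\sum_{m\in S}b_m$. As in [1], we assume

$$e([M]\setminus\{m\})\ge D\qquad\text{for all } m\in[M]. \tag{1}$$

An auction chooses a set of winners, a generation level and payments. A winner $m$ that is paid $p_m$ has utility $p_m-v_m$. A loser has utility $0$.

**Definition** (Truthful auction): An auction is *truthful* if bidding $v_m$ maximizes the utility of each agent $m$, whatever the others bid. It is *individually rational* if that utility is never negative.

**Definition** (Social cost): A winner set $S$ leaves the amount $z(S)=\max\{0,D-e(S)\}$ to be generated. The set is *feasible* if $z(S)\le z_{max}$. Its *social cost* is

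$$T(S)=b(S)+c\,z(S).$$

Let $OPT$ be the least social cost of a feasible set. Generating more than $z(S)$ never helps, so $OPT$ is the optimum of the mixed integer program in [1]. By (1), the set $[M]$ is feasible and needs no generation. Hence

$$OPT\le M\max_m b_m. \tag{2}$$

Fix $\epsilon\in(0,1]$. In statements about running time, the inputs, including $\epsilon$, are rationals written in binary, and *polynomial* means polynomial in the input length and $1/\epsilon$. All other statements hold for real inputs.

## IV. The Rounded-Sum Algorithm

We define a rounded social cost in Sec. IV-A and minimize it exactly in Sec. IV-B.

### A. A Rounded Social Cost

Let $q=1+\epsilon/(6M^2)$. The *grid points* are $0$ and the powers $q^k$, $k\in\mathbb Z$. For $t\ge0$, let $r(t)$ be the least grid point that is at least $t$. Then $r$ is nondecreasing and $t\le r(t)\le qt$. Define

$$a\oplus t=r\big(a+r(t)\big).$$

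The *rounded sum* of terms $t_1,\dots,t_k\ge0$ is $0\oplus t_1\oplus\cdots\oplus t_k$, evaluated from left to right.

**Lemma 1:** A rounded sum is nondecreasing in each term. If $k\le M+1$, it lies between $\sum_i t_i$ and $(1+\epsilon/M)\sum_i t_i$.

*Proof:* The operation $\oplus$ is nondecreasing in both arguments, and $a+t\le a\oplus t\le qa+q^2t$. By induction on $k$, the rounded sum lies between $\sum_i t_i$ and $q^{k+1}\sum_i t_i$. Finally, $q^{k+1}\le q^{3M}\le\exp(\epsilon/(2M))\le1+\epsilon/M$. □

Let $F(S)$ be the rounded sum of the bids in $S$, taken in increasing order of index, with $F(\emptyset)=0$. The *score* of $S$ appends the generation cost as a last term:

$$\Phi(S)=F(S)\oplus c\,z(S).$$

To break ties, write $S\prec S'$ if $e(S)>e(S')$, or if $e(S)=e(S')$ and $\sum_{j\in S}2^j<\sum_{j\in S'}2^j$. This total order does not depend on the bids. It is preserved when the same new agents are added to both sets.

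**Definition** (Best set): The *best set* $A$ is the feasible set of least score, with ties resolved in favor of the first set under $\prec$.

### B. An Exact Algorithm for the Rounded Problem

**Algorithm 1** Computing the Best Set

1. Set $L_0=\{\emptyset\}$.
2. For $m=1,\dots,M$, form the candidates $S$ and $S\cup\{m\}$ for all $S\in L_{m-1}$. Among candidates with the same value of $F$, keep only the first under $\prec$. Call the resulting list $L_m$.
3. Return the feasible set in $L_M$ of least score, with ties resolved by $\prec$.

**Lemma 2:** Algorithm 1 returns the best set $A$.

*Proof:* It suffices to show that $A\cap[m]\in L_m$ for every $m$. At the first $m$ where this fails, $A\cap[m]$ is a candidate. It is therefore discarded in favor of some $S\subseteq[m]$ with $F(S)=F(A\cap[m])$ and $S\prec A\cap[m]$.

Let $A'=S\cup(A\setminus[m])$. Then $F(A')=F(A)$, because the same later bids are added to the same running total. Also $A'\prec A$, so $e(A')\ge e(A)$ and $z(A')\le z(A)$. Thus $A'$ is feasible, $\Phi(A')\le\Phi(A)$ and $A'\prec A$. This contradicts the choice of $A$. □

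**Theorem 1:** Algorithm 1 runs in polynomial time, and its output satisfies

$$T(A)\le(1+\epsilon/M)\,OPT\le OPT+\epsilon\max_m b_m.$$

*Proof:* Let $S^*$ be an optimal feasible set. Lemmas 1 and 2 give

$$T(A)\le\Phi(A)\le\Phi(S^*)\le(1+\epsilon/M)\,OPT,$$

and the additive bound follows from (2).

If $F(S)>0$ and $b_j$ is the largest bid in $S$, then $F(S)$ is a grid point in $[b_j,2Mb_j]$ by Lemma 1. Each list therefore has at most

$$1+M\big(1+\log_q(2M)\big)=O\big(M^3\log(2M)/\epsilon\big)$$

members. Every positive number that is rounded lies between $2^{-O(n)}$ and $2^{O(n)}$, where $n$ is the input length. The powers $q^k$ that occur thus have $|k|=O(nM^2/\epsilon)$, so all roundings and comparisons can be done exactly in polynomial time. □

## V. A Deterministic FPTAS Auction

We now show that each agent faces a take-it-or-leave-it price determined by the other bids. Paying this price turns Algorithm 1 into a truthful auction.

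**Lemma 3:** Fix all bids except that of agent $m$, and let $B_m=2\sum_{j\ne m}b_j$. The bids with which $m$ belongs to the best set form either the empty set or an interval $[0,\theta_m]$, where $\theta_m\le B_m$ is a grid point.

*Proof:* Suppose that $m\in A$ and that $m$ lowers its bid. The score of $A$ does not rise, and the scores of sets without $m$ do not change. Feasibility and $\prec$ do not change either. So $A$ still beats every feasible set without $m$, and the new best set contains $m$.

If $m$ wins with bid $t$, then Theorem 1 and (1), applied to that bid profile, give $t\le T(A)\le2\,OPT\le B_m$. Finally, the bids $t$ and $r(t)$ produce the same scores. Hence, if $m$ can win at all, it has a largest winning bid, and that bid is a grid point. □

**Algorithm 2** The Auction

1. Compute $A$ by Algorithm 1. Accept the bids in $A$ and generate $z(A)$.
2. Pay $\theta_m$ to each $m\in A$, and nothing to the other agents.

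**Lemma 4:** The payments in Algorithm 2 can be computed in polynomial time.

*Proof:* Let $m$ be a winner. If $b_m>0$, then $\theta_m$ is one of the polynomially many grid points in $[b_m,B_m]$. Binary search with Algorithm 1 finds it.

If $b_m=0$, the search needs a positive starting point. Let $1/\mu$ be the product of the denominators of the inputs. Every positive bid and every positive value of $c\,z(S)$ is then at least $\mu$. Let $\tau$ be the largest grid point not exceeding $(q-1)\mu$, and let $m$ bid $t\in(0,\tau]$.

For every grid point $a\ge\mu$ we have $r(a+r(t))=qa$. A rounded sum thus ceases to depend on $t$ once it includes both $t$ and another positive term. So a set whose only positive term is $t$ has score $r(t)\in(0,\mu)$, and every other set has a score in $\{0\}\cup[\mu,\infty)$ that is independent of $t$. The best set is therefore the same for all $t\in(0,\tau]$. If $m$ loses with bid $\tau$, then $\theta_m=0$. Otherwise we search the grid points in $[\tau,B_m]$. □

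**Theorem 2 (Main theorem):** In the model of Sec. III, including assumption (1), and for every $\epsilon\in(0,1]$, Algorithm 2 is a deterministic, truthful and individually rational auction. On rational inputs, it runs in time polynomial in the input length and $1/\epsilon$. Its outcome is feasible and has social cost at most

$$(1+\epsilon/M)\,OPT\ \le\ OPT+\epsilon\max_{m\in[M]}b_m.$$

*Proof:* Fix the bids of the agents other than $m$. If $m$ cannot win, every bid gives it utility $0$. Otherwise, by Lemma 3, a bid of at most $\theta_m$ gives utility $\theta_m-v_m$, and a larger bid gives $0$. Bidding $v_m$ yields $\max\{\theta_m-v_m,0\}$, which is optimal and nonnegative. The remaining claims are Theorem 1 and Lemma 4. □

In particular, the auction has all three guarantees of [1, Theorem 5]. It also achieves the factor $1+\epsilon$, which [1] derives when the ratio between bids is bounded by a constant. No such bound is needed here.

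## VI. Extensions and Discussions

### A. Non-linear Generation Cost and Elastic Targets

In both extensions of [1, Sec. VI], the social cost has the form $b(S)+g(e(S))$. Here $g(E)$ is the operator's least net cost when the winners supply $E$, with $g(E)=\infty$ if that supply is insufficient. More supply only relaxes the operator's constraints, so $g$ is nonincreasing. Assume that $g$ is finite whenever at least $M-1$ agents win, and that it can be evaluated exactly in polynomial time, with rational finite values.

Replace the term $c\,z(S)$ by $g(e(S))-g(e([M]))$, and call $S$ feasible when this is finite. The new term is nonnegative, is nonincreasing in $e(S)$, and vanishes at $S=[M]$. The proofs then apply to the shifted social cost with two changes. The bound $B_m$ becomes twice the shifted cost of $[M]\setminus\{m\}$, and $\mu$ is obtained from the polynomial bound on the lengths of the bids and the values of $g$. The auction remains truthful and polynomial-time. It keeps the additive error $\epsilon\max_m b_m$, which a constant shift does not affect.

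### B. Real-Number Computation

The analysis in [1] counts operations on real numbers and allows uniform real samples. In that setting, if truthfulness in expectation suffices, Lemma 4 can be replaced by the sampling idea of Archer *et al.* [14]. For each winner $m$, draw $u$ uniformly from $[0,B_m]$. Pay $B_m$ if $m$ would win with bid $u$, and pay nothing otherwise.

The expected payment is $\theta_m$, so the proof of Theorem 2 applies to expected utilities. This variant makes at most $M+1$ calls to Algorithm 1. If evaluating $r$ also counts as one operation, its operation count on arbitrary real inputs is polynomial in $M$ and $1/\epsilon$ alone.

## VII. Conclusions

In the demand response model of Zhou *et al.*, a truthful approximation scheme follows from one dynamic program and threshold payments. Rounding the running total on a fixed geometric grid makes the social cost exactly minimizable while keeping it monotone in each bid. This removes the need for smoothed analysis, and also for the choice of a rounding unit that earlier deterministic proofs had to control. We have not optimized the running time, and claim no speedup over those deterministic schemes.
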